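# A box-constrained polynomial reformulation of second-order cone complementarity problems with two extra variables per cone

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized second-order cone complementarity problem (GSOCCP) is written as the minimization of an explicit polynomial in the problem functions and in nonnegative extra variables. There are two extra variables for each Lorentz cone of dimension at least two, and one for each half-line. The zeros of the objective correspond to the solutions. For products of Lorentz cones, a stationary point is a zero if the Jacobians there are column monotone or satisfy a Cartesian $P_0$ condition. Degenerate cones are covered under column monotonicity and a rank condition. We also prove a matching lower bound: no box-constrained polynomial reformulation with fewer extra variables can have, on all projection problems, both bounded level sets and only global minimizers as stationary points.

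**Keywords** Complementarity problems · Second-order cones · Reformulations · Stationary points

**Mathematics Subject Classification** 90C33 · 90C30 · 14P10

Let $F,G:\mathbb R^n\to\mathbb R^n$ be continuously differentiable. The problem GSOCCP$(F,G,\mathcal K)$ asks for $x\in\mathbb R^n$ with

$$G(x)\in\mathcal K,\qquad F(x)\in\mathcal K^\circ,\qquad F(x)^TG(x)=0. \tag{1}$$

The cone and its dual are

$$\mathcal K=\mathbb R^{n_0}\times\mathcal K^{n_1}\times\dots\times\mathcal K^{n_N},\qquad \mathcal K^\circ=\{0\}\times\mathcal K^{n_1}\times\dots\times\mathcal K^{n_N}, \tag{2}$$

where $\mathcal K^k=\{(a_1,\bar a)\in\mathbb R\times\mathbb R^{k-1}\mid a_1\ge\|\bar a\|\}$ and $\mathcal K^1=\mathbb R_+$. The cone is degenerate if $n_0>0$. We write $a^{(0)},\dots,a^{(N)}$ for the blocks of a vector, write $\nabla F$ for the transposed Jacobian, and set

$$r=\sum_{i=1}^N\min\{n_i,2\}.$$

Andreani, Friedlander, Mello and Santos [1], following work on polyhedral cones [2], sought reformulations of (1) that are as smooth as $F$ and $G$. They gave two box-constrained problems whose objectives are polynomials in $F(x)$, $G(x)$ and extra variables, with ten and five extra variables per cone. In both, the zeros of the objective correspond to the solutions [1, Theorems 1 and 2]. Only the first comes with a result on stationary points [1, Theorem 3]. Its hypothesis is the positive definiteness of a matrix such as $\nabla G(x)^{-1}\nabla F(x)-\lambda A$, where $A$ is the indefinite matrix defining the cone and $\lambda$ is an extra variable. This can fail even when both Jacobians are the identity [1, Sect. 4.1].

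More is known for the merit function built on the Fischer–Burmeister function [8, 9]. Chen and Tseng [6] proved that its stationary points are solutions when $\nabla F$ and $-\nabla G$ are column monotone. Pan and Chen [12] obtained the same conclusion under a Cartesian $P_0$ condition, and Pan, Chang and Chen [11] extended both results to symmetric cones. This merit function has a Lipschitz, semismooth gradient [5], but it is not twice differentiable.

In this paper we obtain the smoothness of [1] and the guarantees of [6, 12] in one reformulation, and we determine how many extra variables this takes. Our objective is a polynomial of degree at most 12 in $F(x)$, $G(x)$ and $r$ nonnegative variables. Conversely, consider any box-constrained polynomial reformulation that has bounded level sets and no nonoptimal stationary points whenever $G(x)=x$ and $F(x)=x-c$. We show that at least $r$ of its extra variables carry a bound, however many free variables it uses and whatever its degree. To our knowledge both results are new. The construction builds on the gradient inequality for the Fischer–Burmeister function in [6, 9]. The lower bound uses a theorem of Parusiński and Szafraniec [13] on Euler characteristics.

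Section 1 defines the reformulation and proves equivalence. Section 2 treats stationary points, and Sect. 3 proves the lower bound. Section 4 contains final remarks. The Appendix gives a matrix inequality and the proofs for half-lines.

## 1 An equivalent polynomial reformulation

We first work with a single cone $\mathcal K^k$. The Jordan product of $a,b\in\mathbb R^k$ is $a\circ b=(a^Tb,\ a_1\bar b+b_1\bar a)$, with identity $e=(1,0,\dots,0)$. Let $L_a$ be the symmetric matrix of the map $y\mapsto a\circ y$. Put

$$v=a+b,\qquad \sigma=\|a\|^2+\|b\|^2,\qquad m=a_1\bar a+b_1\bar b,\qquad D=(\sigma^2-4\|m\|^2)^{1/2}.$$

Then $\|v\|^2\le2\sigma$, $\|m\|\le\sigma/2$ and $a^2+b^2=(\sigma,2m)$. Let $t_0=((\sigma+D)/2)^{1/2}$. The square root of $a^2+b^2$ in $\mathcal K^k$ is $z_0=(t_0,m/t_0)$, with $z_0=0$ if $\sigma=0$, and $\|z_0\|^2=\sigma$. The Fischer–Burmeister function $\phi(a,b)=z_0-v$ satisfies [6, 9]

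$$\phi(a,b)=0\iff a,b\in\mathcal K^k,\quad a^Tb=0. \tag{3}$$

Fix $\varepsilon=10^{-4}$. For $k\ge2$ we introduce two variables $t,s\ge0$ and the polynomials

$$\delta=2t^2-\sigma,\qquad \eta=\delta-s,\qquad P=\|(t^2,m)-tv\|^2,$$

$$E=(t^4+\eta^2)\eta-\varepsilon t^2P,\qquad Q=2(t^4-\sigma t^2+\|m\|^2)-\eta^2,\qquad W=2+\sigma^2+\delta^2-t.$$

The merit function of the cone is

$$\psi_k(a,b,t,s)=\varepsilon\eta^6+E^2+WQ^2. \tag{4}$$

The motivation is as follows. The variables $t$ and $s$ approximate $t_0$ and $D$, the first component and the determinant of $z_0$. Exact values would give $\eta=0$. We use the discrepancy $\eta$ to store the residual: $Q^2$ keeps $t$ near $t_0$, and $E^2$ keeps $\eta$ near $\varepsilon\|\phi\|^2$. The term $-t$ in $W$ removes unwanted stationary points from the face $t=0$.

We shall use repeatedly that

$$Q=\tfrac12(\delta^2-D^2)-\eta^2,\qquad W\ge\tfrac54+\tfrac78(\sigma^2+\delta^2)\ge\tfrac54+\tfrac74t^4\ge t. \tag{5}$$

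The inequalities follow from $t\le(t^4+3)/4$ and $\sigma^2+\delta^2\ge(\sigma+\delta)^2/2=2t^4$.

For $k=1$ we use one variable $t\ge0$. With $h=1+\sigma$, let

$$\psi_1(a,b,t)=\varepsilon(t-a-b)^6+\big(h^2+(h-t)^2\big)(t^2-\sigma)^2. \tag{6}$$

For the cone (2), collect the extra variables of the blocks in $u=(u^{(1)},\dots,u^{(N)})\in\mathbb R^r$ and put

$$\Psi(a,b,u)=\|b^{(0)}\|^2+\sum_{i=1}^N\psi_{n_i}(a^{(i)},b^{(i)},u^{(i)}).$$

The reformulation is

$$\min\ f(x,u)=\Psi(G(x),F(x),u)\qquad\text{s.t.}\quad u\ge0. \tag{7}$$

**Lemma 1** *If $\phi(a,b)=0$, then $\psi_k(a,b,\cdot)$ vanishes at some nonnegative value of the extra variables. Moreover, there is an absolute constant $C$ such that, for all $a,b$ and all $t,s\ge0$,*

$$\|\phi(a,b)\|\le C\psi_k^{1/12},\qquad t^2+s\le C(\sigma+\psi_k^{1/6})\qquad(k\ge2),$$

$$|\phi(a,b)|\le C\psi_1^{1/6},\qquad t\le\sqrt\sigma+C\psi_1^{1/6}\qquad(k=1).$$

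*Proof* The case $k=1$ is in the Appendix. Let $k\ge2$. If $\phi(a,b)=0$, the choice $t=t_0$, $s=D$ gives $\eta=Q=P=E=0$.

For the estimates, put $\rho=\psi_k^{1/12}$ and let $C$ denote varying absolute constants. We have $|\eta|\le C\rho^2$, $|E|\le\rho^6$ and $\sqrt W|Q|\le\rho^6$. If $\sigma+|\delta|\le\rho^2$, the identity in (5) gives $|Q|\le C\rho^4$. Otherwise $\sqrt W>\rho^2/2$, and the same bound follows. Hence $|\delta^2-D^2|\le C\rho^4$.

Since $D\ge0$ and $\delta\ge\eta\ge-C\rho^2$, we get $|\delta-D|\le C\rho^2$. Thus, for an absolute constant $C_1>0$,

$$|t^2-t_0^2|\le C_1\rho^2,\qquad |t-t_0|\le C\rho,\qquad |s-D|\le C\rho^2.$$

This proves the bound on $t^2+s$.

If $\sigma\le4C_1\rho^2$, then $\|\phi\|\le(1+\sqrt2)\sqrt\sigma\le C\rho$. Otherwise $t^2>\sigma/4>C_1\rho^2$, and $z=(t,m/t)$ satisfies

$$\|z-z_0\|\le|t-t_0|\Big(1+\frac{\|m\|}{tt_0}\Big)\le C\rho,\qquad \varepsilon\|z-v\|^2=\eta+\frac{\eta^3-E}{t^4}\le C\rho^2.$$

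Again $\|\phi\|\le C\rho$. □

Let $\Phi(x)$ be the vector with blocks $F^{(0)}(x)$ and $\phi(G^{(i)}(x),F^{(i)}(x))$, $1\le i\le N$.

**Theorem 1** *The objective of (7) is nonnegative, and $x$ solves GSOCCP$(F,G,\mathcal K)$ if and only if $f(x,u)=0$ for some $u\ge0$. There is a constant $C$, depending only on $N$, such that*

$$\|\Phi(x)\|\le C\big(f(x,u)^{1/12}+f(x,u)^{1/2}\big)\qquad\text{for all }x\text{ and all }u\ge0.$$

*If $\|\Phi\|$ has bounded level sets, then so does (7).*

*Proof* Nonnegativity follows from (5). By (3), $x$ is a solution exactly when $\Phi(x)=0$. Lemma 1, applied to each block, gives the equivalence and the inequality. On a level set of (7), $\Phi(x)$ is therefore bounded. If this bounds $x$, then $F(x)$ and $G(x)$ are bounded, and Lemma 1 bounds $u$. □

## 2 Stationary points of the reformulation

A stationary point of a box-constrained problem is a feasible point satisfying the Karush–Kuhn–Tucker conditions.

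**Theorem 2** *Let $(x,u)$ be a stationary point of (7). Assume that:*

*(H1) if $\nabla G(x)p+\nabla F(x)q=0$, $p^{(0)}=0$ and $(q^{(1)},\dots,q^{(N)})\ne0$, then some $i\ge1$ has $q^{(i)}\ne0$ and $\langle p^{(i)},q^{(i)}\rangle\le0$;*

*(H2) if $n_0>0$, the gradients of the components of $F^{(0)}$ at $x$ are linearly independent.*

*Then $f(x,u)=0$, and $x$ solves GSOCCP$(F,G,\mathcal K)$.*

Neither hypothesis involves the extra variables. Condition (H1) holds in the two standard situations:

- $\nabla F(x)$ and $-\nabla G(x)$ are column monotone, that is, $\nabla G(x)p+\nabla F(x)q=0$ implies $\langle p,q\rangle\le0$. This includes $G(x)=x$ with $F$ monotone.
- $n_0=0$, $\nabla G(x)$ is nonsingular, and $M=\nabla G(x)^{-1}\nabla F(x)$ has the Cartesian $P_0$ property: each $q\ne0$ has a block $q^{(i)}\ne0$ with $\langle q^{(i)},(Mq)^{(i)}\rangle\ge0$.

If $M$ exists and is positive definite, both hypotheses hold for every $n_0$. The condition in [1, Theorem 3] depends on a multiplier, so we claim no implication between it and (H1) when that multiplier is nonzero.

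The main work is in the following lemma.

**Lemma 2** *Fix $a,b\in\mathbb R^k$. If the extra variables are stationary for the minimization of $\psi_k(a,b,\cdot)$ over the nonnegative orthant, and $\psi_k>0$ there, then $\langle\nabla_a\psi_k,\nabla_b\psi_k\rangle>0$.*

*Proof* The case $k=1$ is in the Appendix. Let $k\ge2$ and $\psi=\psi_k$. We take $(a,b,t,\eta)$ as independent variables. The subscripts $t,\eta$ denote partial derivatives in these coordinates, and $\nabla$ denotes the gradient in $(a,b)$. Thus

$$E_\eta=t^4+3\eta^2,\qquad Q_\eta=-2\eta,\qquad Q_t=4t\delta,\qquad W_t=8t\delta-1.$$

In the original coordinates, the derivatives with respect to $s$ and $t$ are $-\psi_\eta$ and $\psi_t+4t\psi_\eta$. Stationarity therefore means that, for some $\lambda\ge0$ with $\lambda s=0$,

$$3\varepsilon\eta^5+EE_\eta-2\eta WQ=-\lambda, \tag{8}$$

$$EE_t+4t\delta WQ+\tfrac12Q^2W_t\ge4t\lambda,\quad\text{with equality if }t>0. \tag{9}$$

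**(a) The case $\eta\le-|\delta|$ is impossible.** In this case $E\le0$ and, by (5), $Q\le-\eta^2/2$. If $\eta<0$, the left side of (8) is negative, so $\lambda>0$ and $s=0$. If $\eta=0$, then $\delta=0$ and again $s=0$. Hence $\eta=\delta\le0$ and $t^2\le\sigma/2$. Substituting (8) in (9) gives

$$0\le12\varepsilon t\eta^5+E(E_t+4tE_\eta)-4t\eta WQ+\tfrac12Q^2W_t. \tag{10}$$

Here $\sqrt P\le\sigma/\sqrt2+\sigma\le2\sigma$ and $t|P_t|\le2t\sqrt P\,(2t+\|v\|)\le8\sigma^2$. Since $\sigma=2t^2-\eta$, we get $(t^2P)_t\le16t\sigma^2\le16t(8t^4+2\eta^2)$. Using $t^4+t^2\eta+3\eta^2\ge(t^4+5\eta^2)/2$, we obtain

$$E_t+4tE_\eta=4t(t^4+t^2\eta+3\eta^2)-\varepsilon(t^2P)_t\ge t^5.$$

The first and third terms of (10) are nonpositive, and $W_t\le-1$. So $0\le t^5E-Q^2/2$. This forces $Q=0$, hence $\eta=0$, and $t^5E=0$. If $t=0$, then $E=\eta^3=0$ as well. Thus $\psi=0$, a contradiction.

**(b) Neither bound is active.** Since $-|\delta|<\eta\le\delta$, we now have

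$$\delta>0,\qquad t>0,\qquad |\eta|\le\delta\le2t^2,\qquad \|m\|\le\sigma/2<t^2.$$

So $z=(t,m/t)$ is interior to $\mathcal K^k$. Put $R=\|z-v\|^2=P/t^2$. From $\|z\|\le\sqrt2\,t$, $\|v\|\le2t$ and $\|z_t\|\le\sqrt2$ we get

$$R\le12t^2,\qquad |R_t|\le2\sqrt{2R}\le10t.$$

Moreover,

$$E=t^4(\eta-\varepsilon R)+\eta^3,\qquad E_t=4t^3(\eta-\varepsilon R)-\varepsilon t^4R_t. \tag{11}$$

Therefore $|E_t-4t^3\eta|\le58\varepsilon t^5$. It follows that $|E_t|\le9t^5$ and $E_t+4tE_\eta\ge(2-58\varepsilon)t^5>0$.

Multiply the equality (9) by $E_\eta$ and subtract $E_t$ times (8). The result is

$$WQ\,\Delta-\lambda(E_t+4tE_\eta)=3\varepsilon\eta^5E_t,\qquad \Delta=E_\eta\Big(4t\delta+\frac{QW_t}{2W}\Big)+2\eta E_t. \tag{12}$$

We bound $\Delta$ from below using (5).

- If $Q\le0$, then $|Q|\le(\delta^2+\sigma^2)/2\le4W/7$. Hence $QW_t/(2W)\ge4t\delta Q/W\ge-16t\delta/7$.
- If $Q>0$, then $Q\le\delta^2/2\le t^2\delta$. Hence $QW_t/(2W)\ge-Q/(2W)\ge-t\delta/2$.

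Also $2\eta E_t\ge-116\varepsilon|\eta|t^5\ge-116\varepsilon t\delta E_\eta$. Consequently $\Delta\ge t\delta E_\eta$.

If $\lambda>0$, then $\eta=\delta$ and $Q<0$, so both terms on the left of the first equation in (12) are negative. Whether or not $\lambda=0$, we conclude that

$$W|Q|\le\frac{3\varepsilon|\eta|^5|E_t|}{t\delta E_\eta}\le27\varepsilon\eta^4. \tag{13}$$

Since $W\ge7t^4/4$ and $\eta^2\le4t^4$, this gives

$$|Q|\le62\varepsilon\eta^2. \tag{14}$$

If $s=0$, then $\eta=\delta>0$ and $Q\le-\eta^2/2$, contrary to (14). Hence $s>0$ and $\lambda=0$.

**(c) The quantity $\eta$ measures the residual.** If $\eta=0$, then (14) and (8) give $Q=E=0$, so $\psi=0$. Thus $\eta\ne0$. By (8) and (13), $|E|E_\eta\le57\varepsilon|\eta|^5$, and so $|E|\le19\varepsilon|\eta|^3$. In the identity $\varepsilon t^4R=t^4\eta+(\eta^3-E)$, both terms on the right therefore have the sign of $\eta$. As $R\ge0$,

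$$0<\eta\le\varepsilon R,\qquad 0\le\varepsilon R-\eta\le\frac{2\eta^3}{t^4}\le\frac{2\varepsilon^3R^3}{t^4}. \tag{15}$$

Inserting this in (11) and using $R\le12t^2$, we obtain

$$|E_t|\le(4000\varepsilon^2+2\sqrt2)\,\varepsilon t^4\sqrt R\le3\varepsilon t^4\sqrt R.$$

The first inequality of (13) now gives $W|Q|\le9\varepsilon^2\eta^4t^3\sqrt R/E_\eta$. In particular $2\eta W|Q|\le63\varepsilon^2\eta^5$, and (8) yields $-EE_\eta\ge\frac94\varepsilon\eta^5$. Hence

$$\gamma:=-\varepsilon t^4E>0,\qquad W|Q|\le\frac{4\gamma\sqrt R}{t\eta}. \tag{16}$$

**(d) Decomposition of the gradient.** Define $\mu(a,b,t)=t^2+\|m\|^2/t^2-\sigma$. Then

$$z^2=a^2+b^2+\mu e,\qquad Q=2t^2\mu-\eta^2.$$

At our point, $\mu>0$ by (14), and $\mu_t=2t-2\|m\|^2/t^3>0$. Since $\psi_\eta=0$, the gradient in $(a,b)$ at fixed $(t,s)$ equals $\nabla\psi$. We have

$$\tfrac12\nabla\psi=\gamma\nabla R+2t^2WQ\,\nabla\mu+\tfrac12Q^2\nabla W.$$

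Equation (9) reads $\gamma R_t+2t^2WQ\mu_t+\omega=0$, where

$$\omega=4t^3E(\eta-\varepsilon R)+4t\mu WQ+\tfrac12Q^2W_t.$$

Multiply it by $w=-\nabla\mu/\mu_t$ and add it to the formula for the gradient. This gives

$$\nabla\psi=2\gamma(g+d),\qquad g=\nabla R+R_tw,\qquad d=\gamma^{-1}\big(\omega w+\tfrac12Q^2\nabla W\big). \tag{17}$$

The vectors $w$ and $g$ are the gradients of $t$ and of $\|z-v\|^2$ when $t$ varies with $(a,b)$ so as to keep $\mu$ constant. Along such a variation, $L_z\dot z=L_a\dot a+L_b\dot b$. The eigenvalues of $L_z$ lie in $(0,2t]$. With $y=L_z^{-1}(z-v)$, we find

$$w=(L_aL_z^{-1}e,\ L_bL_z^{-1}e),\qquad g=(g_a,g_b)=2\big((L_a-L_z)y,\ (L_b-L_z)y\big).$$

By Lemma 4 in the Appendix, $L_z^2\succeq L_a^2+L_b^2$. Hence

$$\|w\|\le1,\qquad \|g\|\le2(1+\sqrt2)\sqrt R\le5\sqrt R. \tag{18}$$

As in [6], we complete a square:

$$\langle g_a,g_b\rangle=2\|(z-v)\circ y\|^2+2y^T(L_z^2-L_a^2-L_b^2)y.$$

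The first component of $(z-v)\circ y$ is $(z-v)^TL_z^{-1}(z-v)\ge R/(2t)$. Therefore

$$\langle g_a,g_b\rangle\ge\frac{R^2}{2t^2}. \tag{19}$$

**(e) The error term.** By (15), the first term of $\omega$ satisfies

$$\frac{|4t^3E(\eta-\varepsilon R)|}{\gamma}\le\frac{8\varepsilon^2R^3}{t^5}\le\frac{333\varepsilon^2R^{3/2}}{t^2}.$$

By (5), $t|W_t|\le16t^4+t\le11W$ and $t\|\nabla W\|=4t|\sigma-\delta|\sqrt\sigma\le12t^4\le7W$. With (14), this gives

$$4t\mu W|Q|+\tfrac12Q^2\big(|W_t|+\|\nabla W\|\big)\le\frac{W|Q|}{t}\big(2\eta^2+11|Q|\big)\le\frac{3\eta^2W|Q|}{t}.$$

By (16) and (15), the last expression is at most $12\gamma\varepsilon R^{3/2}/t^2$. Since $\|w\|\le1$, we obtain $\|d\|\le13\varepsilon R^{3/2}/t^2$. Finally, (17)–(19) and $R\le12t^2$ give

$$\frac{\langle\nabla_a\psi,\nabla_b\psi\rangle}{4\gamma^2}\ge\frac{R^2}{2t^2}-\|g\|\,\|d\|-\frac{\|d\|^2}{2}\ge\Big(\frac12-65\varepsilon-1014\varepsilon^2\Big)\frac{R^2}{t^2}.$$

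This is positive, because $R>0$ by (15). □

*Proof of Theorem 2* Let $p=\nabla_a\Psi$ and $q=\nabla_b\Psi$, evaluated at $(G(x),F(x),u)$. Then $p^{(0)}=0$ and $q^{(0)}=2F^{(0)}(x)$. Stationarity in $x$ gives $\nabla G(x)p+\nabla F(x)q=0$.

If the term $\psi_{n_i}$ vanishes, it is at a minimum with respect to $(a^{(i)},b^{(i)})$, so $p^{(i)}=q^{(i)}=0$. If it is positive, Lemma 2 gives $\langle p^{(i)},q^{(i)}\rangle>0$. By (H1), no term can be positive. The stationarity equation then reduces to $\nabla F^{(0)}(x)F^{(0)}(x)=0$, and (H2) gives $F^{(0)}(x)=0$. Thus $f(x,u)=0$, and Theorem 1 applies. □

## 3 The number of extra variables

In this section $\mathcal K$ may be any closed convex cone in $\mathbb R^n$. We test reformulations only on the instances $G(x)=x$, $F(x)=x-c$, whose unique solution is the projection of $c$ onto $\mathcal K$.

Let $\Theta(a,b,u)$ be a polynomial on $\mathbb R^n\times\mathbb R^n\times\mathbb R^\nu$, and let $B\subset\mathbb R^\nu$ be a product of nonempty closed intervals. A variable $u_j$ *carries a bound* if its interval is not $\mathbb R$. We call $(\Theta,B)$ *admissible* if, for every $c\in\mathbb R^n$, the function $f_c(x,u)=\Theta(x,x-c,u)$ has the following properties on $\mathbb R^n\times B$:

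(A1) It is nonnegative, and $x$ solves the instance if and only if $f_c(x,u)=0$ for some $u\in B$.

(A2) Its level sets $\{f_c\le\alpha\}$ are bounded.

(A3) Each of its stationary points is a global minimizer.

**Lemma 3** *Let $(\Theta,B)$ be admissible and let $Z_c=\{u\in B\mid\Theta(c,0,u)=0\}$. If $c\notin\mathcal K$, then $Z_c$ is empty. If $c\in\mathcal K$, then $Z_c$ is nonempty, compact and contractible.*

*Proof* The first assertion follows from (A1). Let $c\in\mathcal K$ and $\Omega=\mathbb R^n\times B$. By (A1) and (A2), the zero set of $f_c$ in $\Omega$ is the nonempty compact set $Z=\{c\}\times Z_c$. Being semialgebraic, $Z$ is triangulable [3], and so it is a retract of some neighborhood. By (A2), that neighborhood contains $\Omega_\alpha=\{y\in\Omega\mid f_c(y)\le\alpha\}$ for some $\alpha>0$.

Let $\Pi$ be the projection onto $\Omega$, and consider the flow of the locally Lipschitz field $Y(y)=\Pi(y-\nabla f_c(y))-y$. It preserves the closed convex set $\Omega$, on which $\langle\nabla f_c,Y\rangle\le-\|Y\|^2$. By (A3), $Y\ne0$ wherever $f_c>0$. By (A2), each trajectory therefore enters $\Omega_\alpha$ in finite time. The entrance time depends continuously on the initial point, because $\langle\nabla f_c,Y\rangle<0$ where $f_c=\alpha$.

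Thus $\Omega$ retracts onto $\Omega_\alpha$, and hence onto $Z$. A retract of a convex set is contractible. □

We shall use the following theorem of Parusiński and Szafraniec [13]. *If $X\subset\mathbb R^r\times\mathbb R^k$ is a real algebraic set with fibres $X_\xi$, $\xi\in\mathbb R^r$, then there are finitely many polynomials $g_i$ such that the Euler characteristic satisfies $\chi(X_\xi)=\sum_i\operatorname{sgn}g_i(\xi)$ for all $\xi$.* We need it only when all fibres are compact.

**Theorem 3** *(a) Suppose there is a linear map $T:\mathbb R^r\to\mathbb R^n$ such that $T\xi\in\mathcal K$ if and only if $\xi\ge0$. Then in every admissible pair at least $r$ variables carry a bound.*

*(b) For the cone (2), the least number of extra variables in an admissible pair is exactly $r=\sum_{i=1}^N\min\{n_i,2\}$. It is attained by $(\Psi,\mathbb R^r_+)$.*

*Proof* (a) Let $u_1,\dots,u_\ell$ be the variables that carry a bound. Write their intervals as $\{\beta_j(u_j)\ge0\}$, with $\beta_j$ linear or quadratic. Let $X$ be the real algebraic set of all $(\xi,u,y,w)$ with

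$$\Theta(T\xi,0,u)=0,\qquad y_j^2=\beta_j(u_j),\quad w_j^2=w_j,\quad w_jy_j=0\qquad(1\le j\le\ell).$$

If $\beta_j(u_j)>0$, the solutions $(y_j,w_j)$ are $(\pm\sqrt{\beta_j(u_j)},0)$. If $\beta_j(u_j)=0$, they are $(0,0)$ and $(0,1)$. If $\beta_j(u_j)<0$, there are none. So $X_\xi$ is compact and projects onto $Z_{T\xi}$, with exactly $2^\ell$ points over each point.

The semialgebraic Euler characteristic is multiplicative for such maps [7, Chap. 4], and it agrees with the usual one on compact sets. By Lemma 3 and the theorem quoted above, there are nonzero polynomials $g_i$ with

$$\sum_i\operatorname{sgn}g_i(\xi)=\begin{cases}2^\ell&\text{if }\xi\ge0,\\0&\text{otherwise.}\end{cases} \tag{20}$$

Choose an integer $\kappa\ge2$ larger than all their degrees. For $\vartheta\in\{-1,1\}^r$ and $\tau>0$, put $\xi_j=\vartheta_j\tau^{\kappa^j}$. Distinct monomials of $g_i$ then have distinct orders in $\tau$. For small $\tau$, the monomial of lowest order determines the sign for every $\vartheta$:

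$$\operatorname{sgn}g_i(\xi)=\pm\prod_{j=1}^r\vartheta_j^{\alpha_{ij}},$$

where the leading sign and the exponents do not depend on $\vartheta$. The sum of this expression over all $\vartheta$ is $0$ or $\pm2^r$. The sum of the right side of (20) is $2^\ell$. Hence $2^r$ divides $2^\ell$, and $\ell\ge r$.

(b) Define $T$ blockwise. Use zero in block $0$ and one new coordinate of $\xi$ for each half-line. For each other block, use two new coordinates $\xi',\xi''$ and the vector $(\xi'+\xi'',\xi'-\xi'',0,\dots,0)$. Part (a) gives the lower bound.

The pair $(\Psi,\mathbb R^r_+)$ satisfies (A1) by Theorem 1. It satisfies (A3) by Theorem 2, since $\nabla F=\nabla G=I$. In each Lorentz block,

$$\|\phi(x,x-c)\|\ge\|2x-c\|-\big(\|x\|^2+\|x-c\|^2\big)^{1/2}\ge(2-\sqrt2)\|x\|-2\|c\|,$$

and block $0$ of $\Phi$ is $x^{(0)}-c^{(0)}$. So $\|\Phi\|$ has bounded level sets, and Theorem 1 gives (A2). □

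The divisibility step is the classical fan argument for counting polynomial inequalities [4]. In the plane, the obstruction to (20) with $\ell=1$ appears in McCrory and Parusiński [10, Remark 2.7]. Lemma 3 is what connects it with stationary points.

Condition (A2) cannot be dropped. Squared slack variables give a sum of squares that satisfies (A1) with free variables only. Multiply it by $(y_1^2y_2-y_1-1)^2+y_1^2$, where $y_1,y_2$ are two more free variables. This factor is positive and has no critical point, so the product satisfies (A1) and (A3) with no bounds at all. Its infimum over the extra variables is zero at every $x$, however, so small values say nothing about $x$.

## 4 Conclusions

Two nonnegative variables per Lorentz cone, and one per half-line, give a polynomial reformulation of the GSOCCP whose stationary points are solutions under (H1) and (H2). These hypotheses cover the column monotone and Cartesian $P_0$ cases known for the Fischer–Burmeister merit function. Among polynomial reformulations satisfying (A1)–(A3), the number of extra variables cannot be reduced.

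We have not optimized the degree or the constant $\varepsilon$. The residual bound in Theorem 1 is only of Hölder type, and we make no claim about numerical performance. Applied to diagonal matrices, Theorem 3(a) also shows that an admissible pair for the semidefinite cone of order $r$ needs at least $r$ extra variables. We do not know whether $r$ suffice there when $r\ge3$.

## Appendix

The following is a special case of an inequality of Fukushima, Luo and Tseng [9]. We include a short proof.

**Lemma 4** *Let $t>0$, $2t^2>\sigma$ and $z=(t,m/t)$. If $z^2=a^2+b^2+\mu e$ with $\mu>0$, then $L_z^2\succeq L_a^2+L_b^2$.*

*Proof* Let $S$ be the matrix with columns $\bar a,\bar b$, and let $c=(a_1,b_1)^T/t$, so that $\bar z=Sc$. The first component of the equation for $z^2$ gives

$$t^2(1-\|c\|^2)=\mu+\|S\|_F^2-\|Sc\|^2\ge\mu+(1-\|c\|^2)\|S\|_F^2.$$

So the numbers $t^2(1-\|c\|^2)$ and $t^2-\|S\|_F^2$ have a positive product. Their sum is $2t^2-\sigma>0$, and hence $\|c\|<1$. The matrix $H=S(I-cc^T)S^T$ is therefore positive semidefinite, with trace $t^2(1-\|c\|^2)-\mu$. Direct multiplication now gives

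$$L_z^2-L_a^2-L_b^2=\begin{pmatrix}\mu&0\\0&t^2(1-\|c\|^2)I-H\end{pmatrix}\succeq0.\qquad\square$$

*Proof of Lemmas 1 and 2 for $k=1$* Write $\psi=\psi_1=\varepsilon\theta^6+V\zeta^2$, where

$$\theta=t-a-b,\qquad \zeta=t^2-\sigma,\qquad V=h^2+(h-t)^2.$$

Let $\rho=\max\{t,\sqrt\sigma\}$. Both lemmas are trivial if $\rho=0$, so assume $\rho>0$. We have $h\ge2\sqrt\sigma$, $V\ge\rho^2/2$ and $|\theta|\le(1+\sqrt2)\rho$.

If $\phi(a,b)=0$, then $\psi=0$ at $t=\sqrt\sigma$. In general $|t-\sqrt\sigma|\le\min\{\rho,|\zeta|/\rho\}$, so $|t-\sqrt\sigma|^6\le\rho^2\zeta^2\le2\psi$. Since $|\phi|\le|\theta|+|t-\sqrt\sigma|$, Lemma 1 follows.

For Lemma 2, note that

$$\tfrac12\psi_t=3\varepsilon\theta^5+\zeta\Gamma,\qquad \Gamma=2tV+\zeta(t-h).$$

We claim that $\Gamma\ge\frac34\rho^3$.

- Suppose $\zeta\ge0$. If $t<h$, then $\zeta(h-t)\le th(h-t)\le tV/2$. If $t\ge h$, then $\zeta(h-t)\le0$. In both cases $\Gamma\ge3tV/2\ge3t^3/4$.
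- Suppose $\zeta<0$. Then $t\le h/2$, and $\Gamma\ge2th^2+(\sigma-t^2)h/2\ge\sigma h/2\ge\sigma^{3/2}$.

At $t=0$ we have $\zeta=-\rho^2$, so $\frac12\psi_t\le\big(3\varepsilon(1+\sqrt2)^5-\frac34\big)\rho^5<0$. A stationary point therefore has $t>0$ and $\zeta\Gamma=-3\varepsilon\theta^5$. As $\psi>0$, both $\zeta$ and $\theta$ are nonzero, and

$$|\zeta|\le4\varepsilon(1+\sqrt2)^3\theta^2\le\theta^2/100\le0.06\rho^2.$$

In particular $\rho\le1.04\sqrt\sigma$. Using the stationarity equation, we find

$$\psi_a=4V\zeta\,(t-a+d_1),\qquad \psi_b=4V\zeta\,(t-b+d_2),$$

where $d_1=\zeta(V_t+V_a)/(4V)$ and $d_2=\zeta(V_t+V_b)/(4V)$. From $|V_t|\le V/h$ and $|V_a|,|V_b|\le6\sqrt\sigma\,V/h$ we get

$$\rho|d_j|\le1.04\,|\zeta|\,\frac{\sqrt\sigma+6\sigma}{4h}\le2|\zeta|\qquad(j=1,2).$$

Since $2(t-a)(t-b)=\theta^2+\zeta$ and $|t-a|,|t-b|\le2\rho$,

$$(t-a+d_1)(t-b+d_2)\ge\frac{\theta^2-|\zeta|}{2}-8|\zeta|-\frac{4\zeta^2}{\rho^2}\ge\frac{\theta^2}{2}-9|\zeta|>0.$$

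Hence $\psi_a\psi_b>0$. □
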